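# Limits of detecting dependence by the characteristic function transform for a large number of random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao, Pan, Yang and Zhou test the independence of $p$ identically distributed random variables through the covariance matrix $\mathbf\Sigma_e(t)$ of $(e^{itX_1},\dots,e^{itX_p})$. We determine how much rank dependence this matrix can miss. For any common continuous marginal and fixed $\delta>0$, an average Kendall correlation of $1/2+\delta$, or an average Spearman correlation of $3/4+\delta$, forces $\mathbf\Sigma_e(t)$ to have an eigenvalue of order $p$ at one of a bounded number of frequencies. Both constants are sharp. They are approached by vectors with stable marginals, of index tending to zero as $p$ grows, for which $\mathbf\Sigma_e(t)$ is exactly diagonal for every $t$. Lipschitz tests that use finitely many frequencies and know the marginal can be consistent uniformly over marginals if and only if the Kendall correlation to be detected exceeds $1/2$. For a fixed marginal with a continuous positive density, we find the exact supremum of the largest eigenvalue of Spearman's matrix when $\mathbf\Sigma_e(t)$ is diagonal for all $t$. For a symmetric $\alpha$-stable marginal it is about $5.39/\alpha^2$.

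**Keywords:** Characteristic function; Heavy tails; High dimensional data; Hypothesis test; Kendall's tau; Minimax lower bound; Spearman's rho; Subindependence.

**JEL Classifications:** C12, C14, C46.

## 1 Introduction

A test of independence is useful only against the dependence that it can see. This paper considers that question for a large number of identically distributed random variables, when no moment condition is imposed.

Tests built on the covariance matrix miss uncorrelated dependence and are sensitive to heavy tails. One remedy is to use ranks, as in Bao, Lin, Pan and Zhou (2015), Leung and Drton (2018) and Bao (2019). Another, going back to Hong (1999), is to use characteristic functions. Bao, Pan, Yang and Zhou, referred to below as BPYZ, bring the second remedy to high dimensions. They replace each $X_j$ by $e^{itX_j}$ and derive the null distribution of the linear spectral statistics of the transformed data. They stress that the transform captures all kinds of pairwise dependence and that it needs no moments.

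A footnote in BPYZ recalls that a common frequency can only detect departures from *subindependence*, which is weaker than independence. Hamedani (2013) surveys this notion, and Schennach (2019) gives econometric applications. The closest earlier work is Ebrahimi, Hamedani, Soofi and Volkmer (2010), who construct subindependent families and compare their rank correlations. Recent work on high dimensional tests concerns other questions, such as central limit theorems under dependence (Yin and Zhou (2026)) and null distributions under heavy tails (Chen, Pan and Wang (2026)). The minimax theory of Cai and Ma (2013) and Leung and Drton (2018) treats Gaussian alternatives. We know of no earlier sharp bound on the dependence that can remain among many variables whose transforms are uncorrelated at all frequencies.

We find that the hidden dependence can be strong, but that it has a universal limit. Suppose that the marginal is continuous and the transforms are uncorrelated at every frequency. Then, asymptotically, the average Kendall correlation is at most $1/2$ and the average Spearman correlation is at most $3/4$. Moreover, on average two coordinates fall in the same quantile cell at most twice as often as under independence. The constants $1/2$, $3/4$ and $2$ are all sharp when the marginal may vary with $p$.

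The constant $1/2$ is also an exact testing threshold. Above it, the quadratic spectral statistic, computed at a bounded number of frequencies chosen from the marginal, is uniformly consistent. At or below it, no Lipschitz function of the data transformed at finitely many frequencies beats guessing in the worst case over marginals. For a fixed marginal with a continuous positive density, we give an exact formula for the largest eigenvalue that can be hidden.

Some ingredients are classical. It has long been known that a law spread over many scales and its mirror image can have uniformly close characteristic functions, and this is the starting point of our example. The new points are the exact cancellation of all covariances, the proof that no marginal can hide more, and the construction attaining the bound for a fixed marginal. Other borrowed tools are credited where they are used.

Section 2 fixes notation, and Section 3 states the bounds and the examples. Section 4 derives the consequences for power, Section 5 specializes to stable laws, and Section 6 concludes. All proofs are in the Appendix.

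## 2 Preliminary

Let $\mathbf x=(X_1,\dots,X_p)$, $p\ge2$, have a common continuous marginal distribution function $F$ and an arbitrary joint law. Put
$$\varphi(t)=Ee^{itX_1},\qquad \sigma(t)=(1-|\varphi(t)|^2)^{1/2},\qquad Cov(U,V)=EU\bar V-EU\,E\bar V .$$
For a function $g$, let $\mathbf\Sigma[g]$ be the covariance matrix of $(g(X_1),\dots,g(X_p))$. The matrix of BPYZ is $\mathbf\Sigma_e(t)=\mathbf\Sigma[e^{it\,\cdot}]$. The operator norm is denoted by $\|\cdot\|$.

We call $\mathbf x$ *Fourier-uncorrelated* if
$$\mathbf\Sigma_e(t)=\sigma^2(t)\mathbf I_p\quad\text{for all }t\in\mathbb R. \tag{2.1}$$
In classical terms, $X_j$ and $-X_k$ are subindependent for $j\ne k$. The minus sign comes from the complex conjugate in the sample covariance matrix of BPYZ.

With $\mathbf x'$ an independent copy of $\mathbf x$, the Spearman and Kendall matrices are
$$\mathbf R=12\,\mathbf\Sigma[F],\qquad \mathbf K=\big(E\,\mathrm{sgn}(X_j-X_j')\,\mathrm{sgn}(X_k-X_k')\big)_{j,k}.$$
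Let $\bar\rho$ and $\bar\tau$ be the averages of their off-diagonal entries, so that $\|\mathbf R\|\ge p\bar\rho$ and $\|\mathbf K\|\ge p\bar\tau$. Divide $[0,1]$ into $m$ equal intervals, and let $\bar\pi_m$ be the average over $j\neq k$ of the probability that $F(X_j)$ and $F(X_k)$ fall in the same interval. Under independence, $\bar\tau=\bar\rho=0$ and $\bar\pi_m=1/m$.

For symmetric $F$, the *common-sign law* is the law of $(S|\xi_1|,\dots,S|\xi_p|)$, where the $\xi_j$ are i.i.d. from $F$ and $S$ is an independent uniform sign. Given $S$, the variables $F(X_j)$ are independent and uniform on the same half of $[0,1]$. Hence this law has
$$\bar\tau=\tfrac12,\qquad \bar\rho=\tfrac34,\qquad \bar\pi_m=\tfrac2m\quad(m\text{ even}). \tag{2.2}$$

Let $F_\alpha$ be the symmetric stable law with $\varphi(t)=e^{-|t|^\alpha}$. We use two known facts.

**Proposition 1.** *(a) (Chambers, Mallows and Stuck (1976).) Let $0<\alpha<1$ and $\gamma=\alpha/(1-\alpha)$. Then $F_\alpha$ is the law of $RSW^{-1/\gamma}$, where $R$ is a positive random variable, $S$ is a uniform sign, $W$ is standard exponential, and the three are independent.*

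*(b) (Fejér–Riesz; see Szegő (1975), Section 1.2.) A nonnegative cosine polynomial of degree at most $d$ equals $|\sum_{l=0}^du_le^{ilt}|^2$ for some real numbers $u_0,\dots,u_d$.*

## 3 Main Results

Our first result is a lower bound on the signal in $\mathbf\Sigma_e(t)$. Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 1.** *For every continuous $F$ and every $\delta\in(0,1)$ there is a set $\mathcal T$ of at most $C\delta^{-6}$ frequencies, depending only on $F$ and $\delta$, with the following property. Let $\mathbf x$ have marginal $F$ and any dimension $p$, and suppose that at least one of*
$$\|\mathbf K\|\ge(\tfrac12+\delta)p,\qquad \|\mathbf R\|\ge(\tfrac34+\delta)p,\qquad \|\mathbf K-\tfrac23\mathbf R\|\ge\delta p$$
*holds. Then*
$$\max_{t\in\mathcal T}\|\mathbf\Sigma_e(t)\|\ge \delta^4p/C .$$

**Remark 1.** BPYZ assume identical marginals, and Theorem 1 fails without this assumption. Take $X_j=a_jZ$ with $a_j=2^j$ and $Z$ standard normal. Every rank correlation equals one. For $j\ne k$, the $(j,k)$ entry of $\mathbf\Sigma_e(t)$ is nonnegative and equals
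$$e^{-t^2(a_j-a_k)^2/2}\big(1-e^{-t^2a_ja_k}\big)\le \frac{a_ja_k}{(a_j-a_k)^2}\le4\cdot2^{-|j-k|}.$$
So $\|\mathbf\Sigma_e(t)\|\le9$ for all $t$ and $p$.

The next theorem gives the matching example. Its transforms remain uncorrelated even if each coordinate is given its own positive frequency.

**Theorem 2.** *For every $p\ge2$ and $0<\alpha\le1/3$ there is an exchangeable vector $\mathbf x$ with marginal $F_\alpha$ such that*
$$Cov(e^{isX_j},e^{itX_k})=0\qquad\text{for all }j\ne k\text{ and }st\ge0,$$
*and such that each pair $(X_j,X_k)$ is within total variation distance $C(p\alpha^2)^{1/3}$ of a common-sign pair. In particular,*
$$\bar\tau\ge\tfrac12-C(p\alpha^2)^{1/3},\qquad \bar\rho\ge\tfrac34-C(p\alpha^2)^{1/3}.$$

Let $\mathcal U_p$ be the class of Fourier-uncorrelated vectors of dimension $p$, with any common continuous marginal.

**Theorem 3.** *As $p\to\infty$, the limit points of $(\bar\tau,\bar\rho)$ over $\mathcal U_p$ form exactly the segment from $(0,0)$ to $(1/2,3/4)$. Moreover, for every even $m$,*
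$$\sup_{\mathcal U_p}\bar\tau\to\tfrac12,\qquad \sup_{\mathcal U_p}\bar\rho\to\tfrac34,\qquad \sup_{\mathcal U_p}\bar\pi_m\to\tfrac2m .$$

**Remark 2.** The marginal has to vary with $p$ for $\bar\rho$ to stay away from zero. Indeed, under (2.1), any trigonometric polynomial $Q(x)=\sum c_le^{it_lx}$ gives
$$\|\mathbf\Sigma[F]\|^{1/2}\le\sum|c_l|+\sqrt p\,\|F-Q\|_{L^2(F)}.$$
Such polynomials are dense in $L^2(F)$, so $\|\mathbf R\|=o(p)$ for fixed $F$.

For a fixed marginal the natural quantity is therefore the largest eigenvalue itself, without division by $p$. Its supremum can be computed exactly.

**Theorem 4.** *Let $F$ have a continuous, strictly positive density on $\mathbb R$, and let $g$ be a real function of bounded variation on $\mathbb R$. Put*
$$\Gamma(t)=\int e^{itx}\,dg(x),\qquad I=\frac1\pi\int_0^\infty|\Gamma(t)|\,\sigma(t)\,\frac{dt}t\in[0,\infty].$$
*Let $\Lambda_p$ be the supremum of $\|\mathbf\Sigma[g]\|$ over Fourier-uncorrelated vectors of dimension $p$ with marginal $F$. Then $\Lambda_p\le I^2$ for every $p$, and $\Lambda_p\to I^2$ as $p\to\infty$. In particular, over all such vectors and all $p$,*
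$$\sup\|\mathbf R\|=\frac{12}{\pi^2}\Big(\int_0^\infty|\varphi(t)|\sqrt{1-|\varphi(t)|^2}\,\frac{dt}t\Big)^2. \tag{3.1}$$

**Remark 3.** For $g=\mathrm{sgn}$ we have $|\Gamma|=2$ and $I=\infty$. Thus, even with standard normal marginals, the covariance matrix of the signs can have a diverging eigenvalue while (2.1) holds exactly.

## 4 Power

We now observe $n$ independent copies of $\mathbf x$, arranged in a $p\times n$ matrix $(X_{jk})$. As in BPYZ, put $\mathbf Y(t)=(e^{itX_{jk}})$ and $\mathbf S_e(t)=\mathbf Y(t)\mathbf Y(t)^*/n$.

### 4.1 Unrestricted marginals

A *test of complexity $M$* rejects with probability $\Psi(\mathbf Y(t_1),\dots,\mathbf Y(t_\ell))$, where $\ell\le M$ and $\Psi$ is $M$-Lipschitz for the largest entrywise distance. The function $\Psi$ and the frequencies are nonrandom, but may depend on $F$, $n$ and $p$. Some regularity of $\Psi$ is needed for the question to make sense, because two incommensurable frequencies determine the original data.

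Let $E_0$ refer to i.i.d. coordinates with law $F$. For $0<\tau_0<1$ define
$$\mathcal R_{n,p}(\tau_0,M)=\sup_F\ \inf_\Psi\Big[E_0\Psi+\sup_{P}E_P(1-\Psi)\Big].$$
Here $F$ ranges over continuous marginals, $\Psi$ over tests of complexity $M$, and $P$ over joint laws with marginal $F$ and $\bar\tau\ge\tau_0$.

**Theorem 5.** *(a) If $\tau_0\le1/2$, then $\mathcal R_{n,p}(\tau_0,M)=1$ for all $n\ge1$, $p\ge2$ and $M\ge1$.*

*(b) If $\tau_0>1/2$, there is $M$, depending only on $\tau_0$, such that $\mathcal R_{n,p}(\tau_0,M)\le M/n$ for all $n$ and all $p\ge M$.*

*The same statements hold for $\bar\rho$, with $3/4$ in place of $1/2$.*

In part (a), $M$ may grow with $n$ and $p$ as fast as one likes. In contrast, the average sample Kendall correlation has variance $O(1/n)$ under every law, so it detects every fixed $\tau_0>0$ uniformly.

### 4.2 A fixed marginal

The statistic of BPYZ can also be blind at a fixed marginal. The following short complement combines two known devices: distinct laws that share finitely many projections (Hamedani and Tata (1975)), and Lindeberg replacement (Chatterjee (2006)).

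**Proposition 2.** *Let $F$ have a continuous, strictly positive density. There is a bivariate law with marginals $F$ and nonzero Spearman correlation with the following property. If $\mathbf x$ consists of $p/2$ independent pairs from this law, then for every real $\phi\in C_c^\infty(\mathbb R)$,*
$$\sup_t\big|Ee^{i\,tr\phi(\mathbf S_e(t))}-E_0e^{i\,tr\phi(\mathbf S_e(t))}\big|\le C_\phi\,p\,n^{-3/2}.$$

When $p/n$ is bounded, these linear spectral statistics therefore have the same limit laws as under independence, at every frequency.

## 5 Application to Stable Distributions

For the marginal $F_\alpha$, $0<\alpha\le2$, the substitution $u=t^\alpha$ in (3.1) gives
$$\sup\|\mathbf R\|=\frac{12J^2}{\pi^2\alpha^2},\qquad J=\int_0^\infty e^{-u}\sqrt{1-e^{-2u}}\,\frac{du}u\approx2.106. \tag{5.1}$$
Table 1 lists some values. Under independence $\|\mathbf R\|=1$.

*Table 1: Supremum of $\|\mathbf R\|$ over Fourier-uncorrelated vectors*

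| $\alpha$ | 2 (normal) | 1.5 | 1 (Cauchy) | 0.5 | 0.1 |
|---|---|---|---|---|---|
| Supremum | 1.35 | 2.40 | 5.39 | 21.6 | 539 |

Now let $\alpha$ depend on $p$, with $p\to\infty$, and consider the supremum of $\bar\rho$ over Fourier-uncorrelated vectors with marginal $F_\alpha$. By (5.1) it tends to $0$ if $p\alpha^2\to\infty$. By Theorems 2 and 3 it tends to $3/4$ if $p\alpha^2\to0$. So the scale $\alpha\asymp p^{-1/2}$ in Theorem 2 cannot be improved.

## 6 Conclusion

The transform $e^{itX}$ removes the need for moments in the null distribution, but what it can detect depends on the marginal. Uniformly over common continuous marginals, it reveals average Kendall correlations above $1/2$ and can miss those at or below $1/2$. For a fixed marginal with a continuous positive density, the largest Spearman eigenvalue that it can hide is given by (3.1). We have not tried to optimize the powers of $\delta$ in Theorem 1. The behaviour when $p\alpha^2$ tends to a positive constant remains open.

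## References

Bao, Z. G. (2019). Tracy–Widom limit for Kendall's tau. *Ann. Statist.* **47**, 3504–3532.

Bao, Z. G., Lin, L. C., Pan, G. M. and Zhou, W. (2015). Spectral statistics of large dimensional Spearman's rank correlation matrix and its application. *Ann. Statist.* **43**, 2588–2623.

Bao, Z. G., Pan, G. M., Yang, Y. R. and Zhou, W. Detecting linear and nonlinear dependence for a large number of random variables. Manuscript.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Chambers, J. M., Mallows, C. L. and Stuck, B. W. (1976). A method for simulating stable random variables. *J. Am. Statist. Assoc.* **71**, 340–344.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34**, 2061–2076.

Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* **11**, 733–751.

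Chen, H., Pan, G. M. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.

Ebrahimi, N., Hamedani, G. G., Soofi, E. S. and Volkmer, H. (2010). A class of models for uncorrelated random variables. *J. Multivariate Anal.* **101**, 1859–1871.

Hamedani, G. G. (2013). Sub-independence: an expository perspective. *Comm. Statist. Theory Methods* **42**, 3615–3638.

Hamedani, G. G. and Tata, M. N. (1975). On the determination of the bivariate normal distribution from distributions of linear combinations of the variables. *Amer. Math. Monthly* **82**, 913–915.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Hong, Y. M. (1999). Hypothesis testing in time series via the empirical characteristic function: a generalized spectral density approach. *J. Am. Statist. Assoc.* **94**, 1201–1220.

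Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. *Ann. Statist.* **46**, 280–307.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Schennach, S. M. (2019). Convolution without independence. *J. Econometrics* **211**, 308–318.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Yin, Y. and Zhou, W. (2026). Traces of complex dependence: the GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.

## 7 Appendix

Write $N(g)=\|\mathbf\Sigma[g]\|^{1/2}$. This is the largest standard deviation of $\sum_ja_jg(X_j)$ over unit vectors $\mathbf a$. So $N$ is a seminorm, it vanishes on constants, and $N(g)\le\sqrt p\,\|g\|_{L^2(F)}$.

If $g(x)=\int e^{itx}\tilde g(t)\,dt$ with $\tilde g$ integrable, put $\|g\|_A=\int|\tilde g|$. This norm is submultiplicative, and Minkowski's inequality gives
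$$N(g)\le\int|\tilde g(t)|\,\|\mathbf\Sigma_e(t)\|^{1/2}dt. \tag{7.1}$$

### 7.1 Proof of Theorem 1

The lemma below consists of the Carlson–Beurling inequality and Maurey's sampling argument (Pisier (1981)).

**Lemma 1.** *(a) If $|g|\le1$, $g$ is $L$-Lipschitz, and $g$ vanishes outside a compact set of Lebesgue measure at most $s$, then $\|g\|_A\le\sqrt{Ls}$.*

*(b) If $\|g\|_A\le A$ and $\ell\ge1$, there are $t_1,\dots,t_\ell$, depending only on $g$, $F$ and $\ell$, such that every $\mathbf x$ with marginal $F$ satisfies*
$$N(g)\le A\Big(\max_l\|\mathbf\Sigma_e(t_l)\|^{1/2}+\sqrt{p/\ell}\Big).$$

*Proof.* (a) Apply Cauchy–Schwarz with the weight $L^2+t^2$, and then Plancherel's identity. This gives $\|g\|_A^2\le\frac12\big(L\int|g|^2+L^{-1}\int|g'|^2\big)\le Ls$.

(b) Draw the $t_l$ independently with density $|\tilde g|/\|g\|_A$, and set $Q(x)=\ell^{-1}\|g\|_A\sum_le^{it_lx}\tilde g(t_l)/|\tilde g(t_l)|$. Then $Q(x)$ has mean $g(x)$ and variance at most $A^2/\ell$. Some realization therefore has $\|g-Q\|_{L^2(F)}\le A/\sqrt\ell$. Now use $N(g)\le N(Q)+N(g-Q)$. ∎

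The idea of the proof is that, of any two points, the one lying where $F$ is more concentrated can be compared with the other by a function of bounded $A$-norm.

**Step 1: splitting the sign kernel.** Let $q\ge2$ be an integer and $\varepsilon=1/q$. Define
$$r(x)=\min\{s>0:F(x+s)-F(x-s)\ge\varepsilon\}.$$
This is the nearest-neighbour radius used by Chazal, Cohen-Steiner and Mérigot (2011). It is positive and 1-Lipschitz. Since $\int[F(x+s)-F(x-s)]\,dx=2s$, the compact set $\{r\le s\}$ has Lebesgue measure at most $2s/\varepsilon$.

Let $\psi(u)$ equal $1$ for $u\le1/2$, $(2-u)/(1+u)$ for $1/2\le u\le2$, and $0$ for $u\ge2$. Then $\psi$ is nonincreasing and $\frac43$-Lipschitz, and $\psi(u)+\psi(1/u)=1$. Let $\mathrm{cl}(u)=\max(-1,\min(u,1))$, and put
$$w(x,y)=\psi\Big(\frac{r(x)}{r(y)}\Big),\qquad k_0(x,y)=w(x,y)\,\mathrm{sgn}(x-y),\qquad k(x,y)=w(x,y)\,\mathrm{cl}\Big(\frac{x-y}{r(y)}\Big).$$
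Then
$$w(x,y)+w(y,x)=1,\qquad \mathrm{sgn}(x-y)=k_0(x,y)-k_0(y,x). \tag{7.2}$$
As functions of $x$, both $w$ and $k$ are $3/r(y)$-Lipschitz and vanish outside $\{r\le2r(y)\}$. Lemma 1(a) yields
$$\|w(\cdot,y)\|_A,\ \|k(\cdot,y)\|_A\le A:=\sqrt{12/\varepsilon}\qquad\text{for all }y. \tag{7.3}$$

Next,
$$|k(x,y)-k_0(x,y)|\le 1\{|x-y|<r(y)\}. \tag{7.4}$$
For fixed $y$, the right side has $F$-integral $\varepsilon$ in $x$. For fixed $x$, it has $F$-integral at most $2\varepsilon$ in $y$, because $|x-y|<r(y)$ implies $|F(x)-F(y)|\le\varepsilon$.

**Step 2: choosing the frequencies.** Let $X\sim F$, and put $g(x)=Ek(x,X)$ and $v(x)=Ew(x,X)$. Both have $A$-norm at most $A$ by (7.3), and $Ev(X)=1/2$ by (7.2).

Divide $[0,1]^2$ into $q^2$ equal squares, and classify each $y$ by the square containing $(F(y),v(y))$. Choose one point in each nonempty class, and let $y^*$ denote the point chosen in the class of $y$.

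The functions $w(\cdot,y)$ and $w(\cdot,y^*)$ are pointwise ordered, and $Ew(X,y)=1-v(y)$. Hence $E|w(X,y)-w(X,y^*)|\le\varepsilon$. Also $E|\mathrm{sgn}(X-y)-\mathrm{sgn}(X-y^*)|\le2\varepsilon$. Together with (7.4), these give $E|k_0(X,y)-k(X,y^*)|\le4\varepsilon$, and so
$$E|k_0(X,y)-k(X,y^*)|^2\le8\varepsilon. \tag{7.5}$$

Apply Lemma 1(b) with $\ell=q^4$ to $g$, to $v$, and to each of the at most $q^2$ functions $k(\cdot,y^*)$. Let $\mathcal T$ collect all the resulting frequencies, so that $|\mathcal T|\le2q^6$. Suppose that
$$\max_{t\in\mathcal T}\|\mathbf\Sigma_e(t)\|\le\varepsilon^4p. \tag{7.6}$$
Then each of these functions has $N$-seminorm at most $D:=7\varepsilon^{3/2}\sqrt p$.

**Step 3: Spearman's matrix.** By (7.2), $2F(x)-1=Ek_0(x,X)-Ek_0(X,x)$. Since $|k_0(X,x)|\le1-w(x,X)$, (7.4) gives
$$|2F(x)-1-g(x)|\le2\varepsilon+1-v(x).$$
For a real unit vector $\mathbf a$, the standard deviation of $\sum a_j(2F(X_j)-1)$ is therefore at most
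$$N(g)+\Big\|\sum_j|a_j|\big(2\varepsilon+1-v(X_j)\big)\Big\|_{L^2}\le N(g)+N(v)+(\tfrac12+2\varepsilon)\sqrt p .$$
As $\mathbf\Sigma[2F-1]=\mathbf R/3$, we obtain
$$\|\mathbf R\|\le3(\tfrac12+16\varepsilon)^2p. \tag{7.7}$$

**Step 4: Kendall's matrix.** For a kernel $\kappa$ write $T(\kappa)=\sum_ja_j\kappa(X_j,X_j')$. Let $\Pi$ be the orthogonal projection
$$\Pi U=U-E(U|\mathbf x)-E(U|\mathbf x')+EU .$$
The decomposition of Hoeffding (1948), followed by (7.2) and the symmetry between $\mathbf x$ and $\mathbf x'$, gives
$$\mathbf a^\top(\mathbf K-\tfrac23\mathbf R)\mathbf a=\Big\|\Pi\sum_ja_j\,\mathrm{sgn}(X_j-X_j')\Big\|_{L^2}^2\le4\|\Pi T(k_0)\|_{L^2}^2 .$$

Put $k^*(x,y)=k(x,y^*)$. By (7.5), $\|T(k_0-k^*)\|_{L^2}\le\sqrt{8\varepsilon p}$. Given $\mathbf x'$, group the indices $j$ by the class of $X_j'$, and let $\mathbf a_c$ be the part of $\mathbf a$ in class $c$. The conditional standard deviation of $T(k^*)$ is at most $D\sum_c|\mathbf a_c|\le qD=7\sqrt{\varepsilon p}$. Since $\|\Pi U\|_{L^2}\le\|U-E(U|\mathbf x')\|_{L^2}$, we conclude that
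$$\|\mathbf K-\tfrac23\mathbf R\|\le4(\sqrt8+7)^2\varepsilon p\le400\varepsilon p. \tag{7.8}$$

Take $q=\lceil500/\delta\rceil$. Then (7.7) gives $\|\mathbf R\|\le(\frac34+50\varepsilon)p$, and (7.8) gives $\|\mathbf K\|\le(\frac12+434\varepsilon)p$. Thus (7.6) excludes all three inequalities in the hypothesis of the theorem. ∎

### 7.2 Proof of Theorem 2

Put $\gamma=\alpha/(1-\alpha)$ and $\beta=\pi\gamma/2$. Then $\beta\le\pi/4$ and $\beta\le3\alpha$. The variable $Z=SW^{-1/\gamma}$ of Proposition 1(a) has density
$$f_0(x)=\frac{\gamma ue^{-u}}{2|x|},\qquad u=|x|^{-\gamma}.$$
We first construct a vector with this marginal. The positive covariance created by a common sign will be cancelled by a small negative dependence among the moduli.

**Step 1: two conjugate functions.** Fix $\delta\in(0,1]$. On the closed upper half-plane without the origin, define
$$G(z)=\frac{\gamma\zeta}{2z}\exp\Big(-\frac{(1+\delta)\zeta}{\cos\beta}\Big),\qquad\zeta=(-iz)^{-\gamma},$$
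using the principal power. Since $|\arg\zeta|\le\beta$, we have $|zG(z)|\le|\zeta|e^{-|\zeta|}$. This tends to zero as $z\to0$ and as $z\to\infty$. Cauchy's theorem on half-annuli gives
$$\int_{\mathbb R}e^{itx}G(x)\,dx=0\qquad(t\ge0).$$

On the real line $\zeta=ue^{i\beta\,\mathrm{sgn}(x)}$. Hence $G=(a+ib)f_0$, where
$$a(x)=\mathrm{sgn}(x)e^{-\delta u}\cos\vartheta,\qquad b(x)=e^{-\delta u}\sin\vartheta,\qquad\vartheta=\beta-(1+\delta)u\tan\beta .$$
It follows that $Ea(Z)=Eb(Z)=0$ and
$$E\,a(Z)e^{itZ}=-i\,E\,b(Z)e^{itZ}\qquad(t\ge0). \tag{7.9}$$
We have $|\vartheta|\le3\beta(1+u)$ and $(1+u)e^{-\delta u}\le1/\delta$. Also $|Z|^{-\gamma}$ is standard exponential. Therefore
$$|a|\le1,\qquad|b|\le B:=3\beta/\delta,\qquad E|a(Z)-\mathrm{sgn}Z|\le\delta+6\beta,\qquad E|b(Z)|\le6\beta. \tag{7.10}$$

**Step 2: the joint law.** In this step, densities are taken relative to products of $f_0$. Consider two exchangeable laws with marginal $f_0$.

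Under the first, draw a uniform sign $S$, and then draw the coordinates independently with density $1+Sa$. Each pair has density $1+a\otimes a$.

Under the second, draw a uniformly random matching with $\lfloor p/2\rfloor$ pairs. Draw the matched pairs independently with density $1-B^{-2}b\otimes b$, and draw any remaining coordinate independently from $f_0$. Each pair has density $1-\theta B^{-2}b\otimes b$, where $\theta\ge1/p$ is the probability that two given indices are matched.

Let $(Z_1,\dots,Z_p)$ follow the first law with probability $\lambda=\theta/(\theta+B^2)$, and the second otherwise. Each pair then has density
$$1+\lambda(a\otimes a-b\otimes b). \tag{7.11}$$
By (7.9), $Cov(e^{isZ_j},e^{itZ_k})=0$ for $j\ne k$ and $s,t\ge0$. Conjugation gives the same for $s,t\le0$.

By (7.10), the $L^1$ distance from (7.11) to the common-sign density $1+\mathrm{sgn}\otimes\mathrm{sgn}$ is at most
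$$pB^2+2(\delta+6\beta)+36\beta^2 .$$
We may assume $p\alpha^2\le1$, since otherwise independent coordinates satisfy the theorem. Choose $\delta=(p\alpha^2)^{1/3}$. Then $\delta\ge\alpha$, and the distance is at most $C\delta$.

**Step 3: stable marginals.** Put $X_j=R_jZ_j$, where the $R_j$ are independent copies of $R$ from Proposition 1(a), independent of the $Z_j$. The marginal becomes $F_\alpha$. As the $R_j$ are positive, conditioning on them shows that $Ee^{isX_j-itX_k}$ factorizes for $st\ge0$. Multiplication by the $R_j$ maps a common-sign pair to a common-sign pair and does not increase total variation distance. The bounds on $\bar\tau$ and $\bar\rho$ now follow from (2.2). ∎

### 7.3 Proof of Theorem 3

On $\mathcal U_p$ we have $\|\mathbf\Sigma_e(t)\|\le1$. Theorem 1 therefore gives $\bar\rho\le\frac34+o(1)$ and $\bar\tau-\frac23\bar\rho=o(1)$, uniformly over $\mathcal U_p$. Also $\bar\rho\ge-1/(p-1)$. Hence all limit points lie on the segment.

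Theorem 2 with $\alpha=1/p$ attains the three values in (2.2) in the limit. Mixing its law with the independent law preserves (2.1), and multiplies $\bar\rho$ by any chosen factor in $[0,1]$. This gives the whole segment.

It remains to bound $\bar\pi_m$ from above. We construct a partition of unity, controlled in $A$-norm, each member of which lives essentially on two quantile cells.

Let $I_1<\dots<I_m$ be the quantile cells, and use the notation of Section 7.1. Choose $y_c\in I_c$ such that $\{x\in I_c:r(x)>r(y_c)\}$ has $F$-mass at most $\varepsilon$. Put
$$k_c^\pm(x)=\min\{1,\ 2\max(\pm k(x,y_c),0)\},\qquad k_0^+=k_{m+1}^-=1 .$$
For $1\le c\le m$, Lemma 1(a) gives $\|k_c^\pm\|_A\le2A$. Moreover $k_c^++k_c^-=1$ on
$$I_c'=\{x\in I_c:\ r(x)\le r(y_c)\le|x-y_c|\},$$
and $I_c\setminus I_c'$ has mass at most $2\varepsilon$.

For $e=\{a,b\}$ with $0\le a<b\le m+1$, define
$$h_e=k_a^+k_b^-\prod_{a<c<b}(1-k_c^+-k_c^-).$$
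To interpret this, mark each $y_c$ independently with probability $k_c^+(x)+k_c^-(x)$, and always mark $y_0=-\infty$ and $y_{m+1}=\infty$. Then $h_e(x)$ is the probability that the nearest marked points to the left and right of $x$ are $y_a$ and $y_b$. Consequently $\sum_eh_e=1$, and $h_e$ vanishes on $I_c'$ unless $c\in e$.

Let $\nu=p^{-1}\sum_j\delta_{X_j}$ and $\mu_e=Eh_e(X_1)$. Each $h_e$ is a constant plus a function whose $A$-norm is bounded in terms of $m$ and $\varepsilon$. By (7.1), $E|\nu(h_e)-\mu_e|=O(p^{-1/2})$, uniformly over $\mathcal U_p$.

Put $U_{ec}=\min\{\nu(h_e1_{I_c}),\mu_e\}$ and $U_c=\sum_{e\ni c}U_{ec}$. Then
$$0\le\nu(I_c)-U_c\le\nu(I_c\setminus I_c')+\sum_e|\nu(h_e)-\mu_e| .$$
Hence $E\nu(I_c)^2\le EU_c^2+4\varepsilon+O(p^{-1/2})$. Since $0\le U_{ec}\le\mu_e$ and $EU_c\le1/m$, the Minkowski and Cauchy–Schwarz inequalities give
$$EU_c^2\le\Big(\sum_{e\ni c}\sqrt{\mu_eEU_{ec}}\Big)^2\le\frac1m\sum_{e\ni c}\mu_e .$$
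Each $e$ contains two indices, and $\sum_e\mu_e=1$. Therefore
$$\bar\pi_m\le\sum_cE\nu(I_c)^2\le\frac2m+4m\varepsilon+O(p^{-1/2}).$$
Let $p\to\infty$, and then $\varepsilon\to0$. ∎

### 7.4 Proof of Theorem 4

The upper bound is a consequence of Fourier inversion. Outside a countable set, $g(x)$ equals a constant plus $\frac12\int\mathrm{sgn}(x-y)\,dg(y)$. By Dirichlet's integral, the latter function is the bounded pointwise limit, as $T\to\infty$, of
$$\frac1{2\pi}\int_{1/T<|t|<T}e^{itx}\,\frac{\overline{\Gamma(t)}}{it}\,dt .$$
So (7.1) and (2.1) give $N(g)\le I$.

For the lower bound we need random counts with prescribed means and covariances.

**Lemma 2.** *Let $\mathbf w$ be a finite probability vector with positive entries, and let $\mathbf C$ be a real positive semidefinite matrix whose kernel is spanned by $\mathbf 1$. For all large $p$ there is a random vector of nonnegative integers, summing to $p$, with mean $p\mathbf w$ and covariance $p\mathbf C$.*

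*Proof.* Let $\mathbf D$ be any matrix of the same type as $\mathbf C$. Start from $p\mathbf w+\sqrt p\,\mathbf D^{1/2}\mathbf s$, where $\mathbf s$ has independent uniform signs. Round each coordinate except the last to a neighbouring integer, randomly and without bias. Adjust the last coordinate to keep the sum equal to $p$. The rounding error is bounded and conditionally centred. So the result has mean $p\mathbf w$ and covariance $p\mathbf D+O(1)$, and it is nonnegative for large $p$.

Such matrices $\mathbf D$ form an open set in the space of symmetric matrices that annihilate $\mathbf 1$. Choose a simplex of them with $\mathbf C$ in its interior. For large $p$, the matrix $\mathbf C$ stays inside when the vertices move by $O(1/p)$. A suitable mixture of the corresponding laws then has covariance exactly $p\mathbf C$. ∎

We may assume $I>0$. Fix $0<I'<I$, and let $f$ be the density of $F$.

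**Step 1: a nearly extremal perturbation.** With $X,X'$ independent from $F$, put
$$\chi(t)=\frac{\sigma^2(t)}{t^2}=E\,\frac{1-\cos t(X-X')}{t^2},\qquad\chi(0)=\tfrac12E(X-X')^2\in(0,\infty].$$
Then $\chi(t)\le\chi(0)$, and $\chi$ is continuous and positive away from zero. Fatou's lemma at zero and the Riemann–Lebesgue lemma at infinity show that $\chi(t)\ge c(1+|t|)^{-2}$ for some $c>0$.

Write $\hat V(t)=\int e^{itx}V(x)\,dx$. There are a real $V\in C_c^\infty(\mathbb R)$ and $\theta<1$ such that
$$|\hat V|^2\le\theta\chi\ \text{ on }\mathbb R,\qquad\int V\,dg=\frac1{2\pi}\int\hat V\,\bar\Gamma\,dt>I'. \tag{7.12}$$
To see this, first choose a smooth, compactly supported $\hat V$ with $\hat V(-t)=\overline{\hat V(t)}$. Take it close to $\sqrt\chi\,\Gamma/|\Gamma|$ on a large compact subset of $\{t\ne0,\ \Gamma(t)\ne0\}$, and strictly smaller than $\sqrt\chi$ in modulus. This gives a Schwartz function satisfying (7.12). Now multiply it by a wide smooth cutoff. The change in $V$ is arbitrarily small, both uniformly and in $W^{1,1}$. So $\hat V$ changes by an arbitrarily small multiple of $(1+|t|)^{-1}$, and (7.12) persists with a larger $\theta<1$.

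**Step 2: discretization.** For small $h>0$, let $L=\lceil h^{-2}\rceil$ and $I_l=[lh,(l+1)h)$ for $|l|\le L$. Put
$$w_l=h\inf_{I_l}f>0,\qquad W=\sum_lw_l<1,\qquad v_l=V(lh)-V((l+1)h).$$
As $h\to0$, the step function $f_h=\sum w_l1_{I_l}/h$ tends to $f$ pointwise and in $L^1$. Likewise $\sum v_l1_{I_l}/h\to-V'$ in $L^1$.

For a vector $\mathbf u$ write $\hat u(t)=\sum u_le^{ilht}$. Define
$$\mathbf P=\mathrm{diag}(\mathbf w)-\frac{\mathbf w\mathbf w^\top}W,$$
$$P(t)=\sum_{l,k}P_{lk}e^{i(l-k)ht}=W-\frac{|\hat w(t)|^2}W=\frac1W\sum_{l,k}w_lw_k\big(1-\cos(l-k)ht\big).$$
We claim that, for all small $h$,
$$|\hat v(t)|^2\le P(t)\qquad\text{for all }t. \tag{7.13}$$

Both sides are even, have period $2\pi/h$, and vanish at zero. If the claim fails, it therefore fails at points $t_h\in(0,\pi/h]$ along a sequence $h\to0$, and we may assume $t_h\to t_0\in[0,\infty]$.

Suppose $t_0<\infty$. Summation by parts gives $\hat v(t)=(1-e^{-iht})\sum V(lh)e^{ilht}$, so $|\hat v(t_h)|^2/t_h^2\to|\hat V(t_0)|^2$. Fatou's lemma gives $\liminf P(t_h)/t_h^2\ge\chi(t_0)>|\hat V(t_0)|^2$, a contradiction.

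Suppose $t_0=\infty$. On $(0,\pi/h]$, the Fourier transforms of the two step functions have moduli at least $\frac2\pi|\hat w|$ and $\frac2\pi|\hat v|$. Their $L^1$ convergence and the Riemann–Lebesgue lemma give $\hat w(t_h)\to0$ and $\hat v(t_h)\to0$. Then $P(t_h)\to1$, again a contradiction. This proves (7.13).

**Step 3: exact cancellation.** By Proposition 1(b), $P-|\hat v|^2=|\hat u|^2$ for a real vector $\mathbf u$ indexed by $|l|\le L$. Setting $t=0$ shows that $\mathbf u$, like $\mathbf v$, has sum zero. The matrix
$$\mathbf\Delta=(1-h)(\mathbf v\mathbf v^\top+\mathbf u\mathbf u^\top-\mathbf P)$$
therefore satisfies
$$\mathbf\Delta\mathbf 1=0,\qquad\sum_{l,k}\Delta_{lk}e^{i(l-k)ht}=0\quad\text{for all }t. \tag{7.14}$$

Add one more label $*$, with weight $1-W$. Let $\mathbf w_+$ be the resulting probability vector, put $\mathbf P_+=\mathrm{diag}(\mathbf w_+)-\mathbf w_+\mathbf w_+^\top$, and pad the earlier vectors and matrices with zeros. The law of total variance gives $\mathbf P\preceq\mathbf P_+$. Hence
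$$\mathbf C:=\mathbf P_++\mathbf\Delta\succeq h\mathbf P_++(1-h)\mathbf v\mathbf v^\top, \tag{7.15}$$
and Lemma 2 applies to $\mathbf w_+$ and $\mathbf C$.

For large $p$, draw counts from Lemma 2, and assign the labels to the $p$ coordinates in uniformly random order. Each label has law $\mathbf w_+$, and the labels of two distinct coordinates have joint law
$$\frac{p^2\mathbf w_+\mathbf w_+^\top+p\mathbf C-p\,\mathrm{diag}(\mathbf w_+)}{p(p-1)}=\mathbf w_+\mathbf w_+^\top+\frac{\mathbf\Delta}{p-1}.$$
Given the labels, draw the $X_j$ independently. Use the uniform law on $I_l$ for label $l$, and the density $(f-f_h)/(1-W)$ for label $*$. The marginal is $F$. For $j\ne j'$, (7.14) gives
$$Cov(e^{itX_j},e^{itX_{j'}})=\frac1{p-1}\Big(\frac{\sin(ht/2)}{ht/2}\Big)^2\sum_{l,k}\Delta_{lk}e^{i(l-k)ht}=0 .$$
So $\mathbf x$ is Fourier-uncorrelated.

Finally, let $\bar{\mathbf g}$ be the vector of conditional means of $g(X_1)$ given its label. By (7.15),
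$$\Lambda_p\ge\frac1pVar\sum_jg(X_j)\ge\bar{\mathbf g}^\top\mathbf C\bar{\mathbf g}\ge(1-h)\Big(\sum_lv_l\bar g_l\Big)^2 .$$
As $h\to0$, the last sum tends to $-\int gV'\,dx=\int V\,dg>I'$. Fixing a small $h$, we get $\Lambda_p\ge I'^2$ for all large $p$. Since $I'<I$ was arbitrary, $\Lambda_p\to I^2$. Formula (3.1) is the case $g=F$. ∎

### 7.5 Proof of Theorem 5

(a) The test $\Psi=0$ shows that the risk is at most one. For the reverse bound, take $F=F_\alpha$ and let $P$ be the common-sign law. It belongs to the alternative by (2.2).

Letting $\delta\to0$ in (7.9) and (7.10) gives $|E\,\mathrm{sgn}(Z)e^{itZ}|\le12\beta\le36\alpha$ for all $t$. By Proposition 1(a), the same bound holds for a variable with law $F_\alpha$. Given the $n$ common signs, the $np$ observations are therefore independent, and each has a characteristic function within $36\alpha$ of $\varphi$. So the joint characteristic functions of the data under $P$ and under independence differ by at most $36np\alpha$ on all of $\mathbb R^{np}$.

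Every monomial in the entries of $\mathbf Y(t_1),\dots,\mathbf Y(t_\ell)$ and their conjugates is the exponential of $i$ times a real linear function of the data. Hence a polynomial $Q$ in these variables, with coefficients $c_l$, satisfies
$$|E_PQ-E_0Q|\le36np\alpha\sum|c_l|,$$
whatever the frequencies are.

For each $\ell\le M$, the $M$-Lipschitz functions from the torus of dimension $\ell np$ to $[0,1]$ form a compact set in the uniform norm. By the Stone–Weierstrass theorem, for any $\eta>0$ they all lie within $\eta$ of a fixed finite set of polynomials. Thus $\sup_\Psi|E_P\Psi-E_0\Psi|\to0$ as $\alpha\to0$, where the supremum includes the frequencies. The risk is therefore one.

(b) Apply Theorem 1 with $\delta=\tau_0-1/2$, and write $\kappa=\delta^4/C$ for its constant. Let $\tilde{\mathbf S}(t)$ be the matrix $\mathbf S_e(t)$ formed from the centred entries $e^{itX_{jk}}-\varphi(t)$, and put
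$$V=p^{-1}\max_{t\in\mathcal T}\big(tr\,\tilde{\mathbf S}(t)^2\big)^{1/2}.$$
This is a 4-Lipschitz function of the transformed data. Under any joint law with marginal $F$, the Frobenius norm satisfies $E\|\tilde{\mathbf S}(t)-\mathbf\Sigma_e(t)\|_F^2\le16p^2/n$. So $V$ is within $\kappa/4$ of $p^{-1}\max_{\mathcal T}\|\mathbf\Sigma_e(t)\|_F$, except with probability at most $256|\mathcal T|/(\kappa^2n)$.

This population value is at most $p^{-1/2}$ under independence and at least $\kappa$ under the alternative. Let $\Psi$ be $0$ for $V\le\kappa/2$, $1$ for $V\ge3\kappa/4$, and linear in between. For $p\ge16/\kappa^2$, its total error is at most $512|\mathcal T|/(\kappa^2n)$. Both $|\mathcal T|$ and the Lipschitz constant of $\Psi$ are bounded in terms of $\tau_0$.

The proofs for $\bar\rho$ are the same. ∎

### 7.6 Proof of Proposition 2

Let $\mathcal D=\prod(l\partial_x-k\partial_y)$, where the product is over integer pairs with $1\le|k|+|l|\le4$. For a real $\omega\in C_c^\infty(\mathbb R^2)$ and small $\eta>0$, the function $f\otimes f+\eta\,\mathcal D\omega$ is a probability density. The Fourier transform of $\mathcal D\omega$ vanishes at $(kt,lt)$ for all these pairs and all $t$. So both marginals are $F$. Moreover, for every $t$, all joint moments of degree at most four of $e^{\pm itX_1},e^{\pm itX_2}$ are as under independence.

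Write $\mathcal D=\mathcal D'\partial_x\partial_y$. The distribution $\mathcal D(F\otimes F)=\mathcal D'(f\otimes f)$ is nonzero, since its Fourier transform is a nonzero polynomial times $\varphi\otimes\varphi$. We can therefore choose $\omega$ so that the Spearman correlation $12\eta\iint(F\otimes F)\mathcal D\omega$ is nonzero.

Let $\mathbf H$ be the Hermitian matrix with zero diagonal blocks and off-diagonal blocks $\mathbf Y(t)/\sqrt n$ and $\mathbf Y(t)^*/\sqrt n$. Then $tr\phi(\mathbf S_e(t))$ equals $\frac12tr\phi(\mathbf H^2)$ plus a constant. Also $\phi(x^2)=\int e^{iux}\chi_0(u)\,du$ for a Schwartz function $\chi_0$.

The part $\mathbf E$ of $\mathbf H$ that comes from one pair in one observation has rank two and norm $\sqrt{2/n}$. For any Hermitian $\mathbf H_0$ and $j\ge1$, Duhamel's formula gives
$$\Big|\frac{d^j}{ds^j}tr\,e^{iu(\mathbf H_0+s\mathbf E)}\Big|\le2\big(|u|\sqrt{2/n}\big)^j .$$
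Hence the fifth derivative of $s\mapsto\exp\{\frac i2tr\phi((\mathbf H_0+s\mathbf E)^2)\}$ is at most $C_\phi n^{-5/2}$ in modulus.

Replace the $np/2$ pairs by pairs of independent variables, one at a time, and expand this function about $s=0$ at each step. The terms of degree at most four have the same expectation before and after the replacement. Each step therefore costs at most $C_\phi n^{-5/2}$, uniformly in $t$, and summing over the steps proves the bound. ∎
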